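# ON THE COST OF REACHING THE CONVERGENCE BALL FOR WELL-CONDITIONED SQUARE SYSTEMS

Claude

*Autonomous unpublished manuscript*

UDC 519.6

ABSTRACT. We estimate the number of iterations needed to reach the ball in which secant type and Newton methods converge fast. The residual $F$ maps $\mathbb R^n$ into $\mathbb R^n$, and its Jacobian is $L$-Lipschitz with singular values in $[1,\kappa]$ at every point. The known guarantee for the damped Newton method is $O(\Lambda)$ iterations, where $\Lambda=L\|F(x_0)\|$. We prove that, for each fixed $\kappa>1$, the best guarantee valid in all dimensions lies between two powers of $\Lambda$ with exponents strictly between $0$ and $1$. Both exponents are of order $\kappa-1$ as $\kappa\to1$, and both tend to $1$ as $\kappa\to\infty$. The upper bounds come from two recursive secant type methods, which use only values of $F$ and assume that $\kappa$ and $L$ are known. The lower bounds hold in sufficiently large dimension for all randomized methods, with derivatives of any order.

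*Key words.* Nonlinear least squares problem, secant type method, divided difference, convergence ball, condition number, lower complexity bound.

## 1. Introduction

Consider the nonlinear least squares problem

$$\min f(x):=\tfrac12F(x)^TF(x),\qquad F:\mathbb R^n\to\mathbb R^m. \tag{1.1}$$

Shakhno, Gnatyshyn and Iakymchuk [14] study the secant type method

$$x_{k+1}=x_k-(A_k^TA_k)^{-1}A_k^TF(x_k), \tag{1.2}$$

in which $A_k$ is a divided difference of $F$ on $x_k$ and a nearby point. Their theorems, like those of [15] for Newton's method, describe a ball around the solution in which the iteration converges. For zero residual, few iterations are spent inside this ball. We ask how many are needed to reach it.

We treat the case $m=n$ and assume that, in the Euclidean norm and for all $x,y,\xi$,

$$\|\xi\|\le\|F'(x)\xi\|\le\kappa\|\xi\|, \tag{1.3}$$

$$\|F'(x)-F'(y)\|\le L\|x-y\|. \tag{1.4}$$

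Then $F$ has a unique zero, and fast convergence begins when $\|F(x)\|$ is of order $1/L$. The number $\Lambda=L\|F(x_0)\|$ measures how far the initial point is from this region.

The modified Gauss-Newton method of Nesterov [11] and the damped Newton method of Polyak and Tremba [13] reach the region in $O(\Lambda)$ iterations. Yudin and Gasnikov [16] recently proved this order optimal for systems whose Jacobian has uniformly full row rank. Their example is one equation in many unknowns, and their methods are confined to the span of the Jacobian rows already seen. For a nonsingular square system that span is the whole space, so their bound does not apply.

In this work we show that square systems behave differently. Let $N(\kappa,\Lambda)$ be the best number of iterations that can be guaranteed in all dimensions under (1.3) and (1.4). Let $\underline\theta(\kappa)$ and $\overline\theta(\kappa)$ be the lower and upper limits of $\ln N/\ln\Lambda$ as $\Lambda\to\infty$. With an absolute constant $c>0$, we prove

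$$0<\underline\theta(\kappa)\le\overline\theta(\kappa)\le1-\frac1{70\kappa^2}\qquad(\kappa>1), \tag{1.5}$$

$$c(\kappa-1)\le\underline\theta(\kappa)\le\overline\theta(\kappa)\le38(\kappa-1)\qquad(1<\kappa\le1.01), \tag{1.6}$$

$$\underline\theta(\kappa)\to1\qquad(\kappa\to\infty). \tag{1.7}$$

Thus the bound $O(\Lambda)$ is not optimal for any fixed $\kappa$, although its exponent is optimal in the limit. No method has a dimension-free bound polylogarithmic in $\Lambda$, however close $\kappa>1$ is to $1$. The same bounds on the exponents hold under Hölder conditions.

Several ingredients are classical. Secant extrapolation is a standard predictor in continuation [1], and the count in Section 3 follows the idea of Jones [9] that a Lipschitz curve is nearly straight at most scales. Lemma 2.4 is an estimate of Hyers-Ulam type [6]. Slowly rotating spirals go back to John [8] (see also [4]), and Ives and Preiss [7] combined rotations at different scales to build Lipschitz isomorphisms of Hilbert space. Hiding variables in a random frame is a standard device in lower bounds [3, 10].

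## 2. Definitions and auxiliary lemmas

By Hadamard's theorem [12, 5.3.10], a $C^1$ map satisfying (1.3) is a diffeomorphism of $\mathbb R^n$. The map $F$ is $\kappa$-Lipschitz and $G=F^{-1}$ is $1$-Lipschitz.

**Definition 2.1** *For points $x,y$ with $x_j\ne y_j$ for all $j$, the divided difference $F(x,y)$ is the matrix with columns*

$$\frac{F(x_1,\dots,x_j,y_{j+1},\dots,y_n)-F(x_1,\dots,x_{j-1},y_j,\dots,y_n)}{x_j-y_j}.$$

It requires $n+1$ values of $F$.

**Definition 2.2** *In one iteration, a method chooses at most $n+1$ points and receives the germ of $F$ at each of them, including the value and all existing derivatives. Its choices and its output are measurable functions of the earlier answers and a random seed. It may depend on $n,\kappa,L,\Lambda$, and arithmetic is exact.*

*We denote by $N(\kappa,\Lambda)$ the least $N$ such that, for every $n$ and $L$, some method has the following property. Whenever (1.3) and (1.4) hold and $L\|F(x_0)\|\le\Lambda$, it uses at most $N$ iterations and, with probability at least $1/2$, outputs $x$ with $\|F(x)\|\le1/(32L)$.*

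For the upper bounds we replace (1.4) by the weaker condition

$$\|F'(x)-F'(y)\|\le\omega(\|x-y\|), \tag{2.1}$$

where $\omega$ is known, nondecreasing, and $\omega(0+)=0$. We fix $\rho>0$ with $\omega(\rho)\le1/16$. Under (1.4) we take $\rho=1/(16L)$.

**Lemma 2.3** *Assume (1.3) and (2.1). Let $A=F(x,\tilde x)$, where $\sqrt n\,\omega(\|x-\tilde x\|)\le1/16$. Then $\|A^{-1}\|\le16/15$ and*

$$\|F(x'')-F(x')-A(x''-x')\|\le\tfrac18\|x''-x'\| \tag{2.2}$$

*for $x',x''$ within distance $\rho$ of $x$. If $\|F(x)-y\|\le\rho/2$, the iteration $x'\mapsto x'-A^{-1}(F(x')-y)$, started at $x$, multiplies $\|F(x')-y\|$ by at most $2/15$ at every step.*

*Proof.* Column $j$ of $A$ is a mean of $F'(\cdot)e_j$ over points within $\|x-\tilde x\|$ of $x$. Hence $\|A-F'(x)\|\le1/16$, which gives the first two assertions. By (2.2), the residual contracts by $\frac18\cdot\frac{16}{15}$ while the iterates stay within $\rho$ of $x$. They do stay there, since the step lengths sum to at most $\frac{16}{15}\cdot\frac{15}{13}\cdot\frac\rho2<\rho$. □

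The target in Definition 2.2 lies in the region of quadratic convergence. Indeed, assume (1.4), let $r=\|F(x_k)\|\le1/(32L)$, and take the nodes of $A_k$ within $r/\sqrt n$ of each other. Then $\|A_k-F'(x_k)\|\le Lr$, and Taylor's formula gives $\|F(x_{k+1})\|\le2Lr^2$ for (1.2).

**Lemma 2.4** *Under (1.3), with $\beta=2(\kappa^2-1)$,*

$$\|F(x+h)-2F(x)+F(x-h)\|\le\beta\|h\|\quad\text{for all }x,h. \tag{2.3}$$

*Proof.* Put $y_\pm=F(x\pm h)$, $\bar y=(y_++y_-)/2$, $\ell=\|h\|$ and $d=\|F(x)-\bar y\|$. We may assume $d>0$. Let $z=F(x)+\ell(F(x)-\bar y)/d$, so that $\|G(z)-x\|\le\ell$. The parallelogram law, used in the range and then in the domain, gives

$$2(\ell+d)^2+\tfrac12\|y_+-y_-\|^2=\|z-y_+\|^2+\|z-y_-\|^2\le\kappa^2\bigl(2\|G(z)-x\|^2+2\ell^2\bigr)\le4\kappa^2\ell^2.$$

Since $\|y_+-y_-\|\ge2\ell$, we obtain $d\le(\kappa^2-1)\ell$. □

## 3. A secant type method for an arbitrary condition number

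Put $s_j=2^{j-2}\rho$ and $\tau=s_0/(60\kappa)$. For $j\ge-1$ we define a procedure $P_j(x,z,y)$. Its input satisfies $\|F(x)-z\|\le\tau$ and $\|y-z\|\le s_j$. Its output $x'$ satisfies $\|F(x')-y\|\le\tau$.

For $j\le0$, it runs the iteration of Lemma 2.3 until the residual is at most $\tau$. For $j\ge1$, it puts $\bar z=(z+y)/2$, computes

$$x_1=P_{j-1}(x,z,\bar z),\qquad\hat x=2x_1-x,$$

and returns

$$\begin{cases}P_{j-2}(\hat x,F(\hat x),y),&\text{if }\|F(\hat x)-y\|\le s_{j-2},\\ P_{j-1}(x_1,\bar z,y),&\text{otherwise.}\end{cases} \tag{3.1}$$

By induction, every call meets the input conditions and returns a correct output.

**Theorem 3.1** *Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. Assume that:*

1) *conditions (1.3) and (2.1) hold;*
2) *$\lambda=\|F(x_0)\|/\rho\ge1$, and $j$ is the least integer with $s_j\ge\|F(x_0)\|$.*

*Then $P_j(x_0,F(x_0),0)$ returns a point with residual at most $\rho/2$ after at most*

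$$C\ln(2\kappa)\,\lambda^{1-1/(70\kappa^2)} \tag{3.2}$$

*iterations, where $C$ is absolute. Each iteration computes one value of $F$ or one divided difference.*

*Proof.* Let $\mu=2-1/(50\kappa^2)$. For a call $P_j(x,z,y)$, put $v=(G(y)-G(z))/s_j$, so that $\|v\|\le1$. Let $T$ be the number of leaves in its recursion tree. We prove by induction that

$$T\le3\mu^j\bigl(1-\|v\|^2/5\bigr). \tag{3.3}$$

For $j=-1,0$ we have $T=1$, and the right side is at least $6/5$.

Let $j\ge1$. In the first case of (3.1), since $\mu\ge1.98$,

$$T\le3\mu^{j-1}+3\mu^{j-2}\le3\mu^j\cdot\tfrac45.$$

In the second case, $\|\hat x-G(y)\|>s_{j-2}/\kappa$. Also $\|x-G(z)\|\le\tau$, $\|x_1-G(\bar z)\|\le\tau$ and $3\tau\le s_{j-2}/(10\kappa)$. Therefore

$$\|G(y)-2G(\bar z)+G(z)\|\ge0.9\,s_{j-2}/\kappa.$$

The vectors $v_1,v_2$ of the two subcalls thus satisfy $\|v_1-v_2\|\ge0.45/\kappa$ and $v_1+v_2=2v$. Hence

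$$\|v_1\|^2+\|v_2\|^2=2\|v\|^2+\tfrac12\|v_1-v_2\|^2\ge2\|v\|^2+\frac1{10\kappa^2}.$$

The induction hypothesis gives

$$T\le3\mu^{j-1}\Bigl(2-\tfrac25\|v\|^2-\frac1{50\kappa^2}\Bigr)\le3\mu^j\bigl(1-\|v\|^2/5\bigr).$$

This proves (3.3).

Each leaf uses one divided difference and $O(\ln2\kappa)$ values. Each of the $T-1$ inner nodes uses one value. Finally, $2^j\le8\lambda$ and $\log_2\mu\le1-1/(70\kappa^2)$, which yields (3.2). □

## 4. A method for condition numbers close to one

When $\kappa$ is close to $1$, an approximate inverse at one scale remains useful at much larger scales. Let $1<\kappa\le1.01$. Then $\beta\le0.0402$, and $q=\lfloor1/(7\beta)\rfloor$ satisfies

$$q\ge3,\qquad 1/q\le\tfrac43\cdot7\beta\le38(\kappa-1).$$

Given $x$ with $R=\|F(x)\|>\rho/2$, let $K$ be the least integer with $2^{-Kq}R\le\rho/2$. Put

$$r_k=2^{-(K-k)q}R,\qquad F_r(w)=\frac{F(x+rw)-F(x)}r.$$

Take $A$ as in Lemma 2.3. For $\|u\|\le1$ define $S_0(u)=A^{-1}u$ and

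$$S_k(u)=w+\tfrac14S_{k-1}\bigl(4(u-F_{r_k}(w))\bigr),\qquad w=S_{k-1}(u). \tag{4.1}$$

One outer step of the method is

$$x^+=x+R\,S_K(-F(x)/R). \tag{4.2}$$

**Theorem 4.1** *Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. Assume that:*

1) *conditions (1.3) and (2.1) hold, with $1<\kappa\le1.01$;*
2) *$\lambda=\|F(x_0)\|/\rho\ge1$.*

*Then (4.2) is well defined and $\|F(x^+)\|\le\|F(x)\|/6$. Repeating it from $x_0$ gives a point with residual at most $\rho/2$ after at most $C\ln(2\lambda)$ divided differences and*

$$C\lambda^{38(\kappa-1)}\ln(2\lambda) \tag{4.3}$$

*further values of $F$, where $C$ is absolute.*

*Proof.* Each $F_r$ satisfies (2.3), $F_r(0)=0$ and $\|F_r(w)\|\ge\|w\|$. From (2.3),

$$\|F_{2r}(w)-F_r(w)\|\le\tfrac\beta2\|w\|, \tag{4.4}$$

$$\|F_r(a+b)-F_r(a)-F_r(b)\|\le\beta(\|a\|+\|b\|). \tag{4.5}$$

For (4.5), compare both $F_r(a+b)+F_r(0)$ and $F_r(a)+F_r(b)$ with $2F_r((a+b)/2)$. Since $F_r(w/4)=F_{r/4}(w)/4$, two applications of (4.4) give

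$$\|F_r(w/4)-F_r(w)/4\|\le\tfrac\beta4\|w\|. \tag{4.6}$$

We show by induction that

$$\|F_{r_k}(S_k(u))-u\|\le\tfrac16\qquad(\|u\|\le1). \tag{4.7}$$

This also implies $\|S_k(u)\|\le7/6$. For $k=0$, (4.7) follows from (2.2).

Assume (4.7) for $k-1$. Applying (4.4) $q$ times, we get

$$\|F_{r_k}(S_{k-1}(u))-u\|\le\tfrac16+\tfrac7{12}q\beta\le\tfrac14\qquad(\|u\|\le1).$$

Thus $e=u-F_{r_k}(w)$ has norm at most $1/4$, so $w'=S_{k-1}(4e)$ is defined and $\|F_{r_k}(w')-4e\|\le1/4$. By (4.5) and (4.6),

$$\|F_{r_k}(w+w'/4)-u\|\le\tfrac76\cdot\tfrac54\beta+\tfrac76\cdot\tfrac14\beta+\tfrac1{16}<\tfrac16.$$

This proves (4.7), and the case $k=K$ is the stated contraction.

One call of $S_K$ uses $2^K-1$ values, and $2^K\le2(2\lambda)^{1/q}$. There are $O(\ln2\lambda)$ outer steps. □

Both theorems remain true if each divided difference is replaced by the Jacobian at $x$.

## 5. Lower bounds

We construct residuals that disclose their variables one at a time. Two such residuals are combined by a map of the plane, which we identify with $\mathbb C$ through $\zeta=a+ib$.

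**Definition 5.1** *Let $w_1\ge1$ and $w_3\ge w_2\ge1$. A $C^\infty$ map $\Phi=(\Phi_1,\Phi_2)$ of the plane is a junction of type $(w_1,w_2,w_3)$ if:*

- (J1) *$\Phi$ is the identity on $[-w_1,w_1]\times[-w_2,w_2]$;*
- (J2) *for $|a|\le w_1$, $\partial_a\Phi$ is a unit vector orthogonal to $\partial_b\Phi$, and for $|b|\le w_2$, $\partial_b\Phi$ is a unit vector orthogonal to $\partial_a\Phi$;*
- (J3) *wherever $|\Phi_1|\ge w_3$, we have $\Phi_1=b$, $\nabla\Phi_1=(0,1)$ and $\nabla\Phi_2=(-1,0)$;*
- (J4) *$\Phi'$, $(\Phi')^{-1}$, $\Phi''$ and $\Phi(\zeta)-\Phi'(\zeta)\zeta$ are bounded.*

For $c\ge1$, the map $c\Phi(\cdot/c)$ is a junction with all three widths multiplied by $c$. Its Jacobian has the same range of singular values, and its second derivative is divided by $c$.

**Lemma 5.2** *For every sufficiently small $\gamma>0$ there is a junction of type $(1,1,28e^{1/\gamma})$ whose Jacobian has singular values in $[1-C\gamma,1+C\gamma]$, with $C$ absolute.*

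*Proof.* Fix a smooth nondecreasing $\psi$, equal to $0$ on $(-\infty,0]$ and to $\pi/2$ on $[1,\infty)$. Let $\phi(t)=\psi(\gamma\ln(|t|/4))$, with $\phi(0)=0$, and let $T=4e^{1/\gamma}$. Then $t\phi'$ and $t^2\phi''$ are $O(\gamma)$. Put

$$\Gamma(t)=te^{-i\phi(t)},\qquad\nu=\Gamma'/|\Gamma'|.$$

Both $\Gamma'$ and $\nu$ equal $e^{-i\phi}+O(\gamma)$, and $t\nu'=O(\gamma)$.

Choose $\chi$ with values in $[0,1]$, smooth and homogeneous of degree zero away from the origin. Require $\chi=1$ for $|b|\le|a|/2$ and $\chi=0$ for $|a|\le|b|/2$. Define

$$\Psi_1=\Gamma(a)+ib\,\nu(a),\qquad\Psi_2=i\Gamma(b)+a\,\nu(b),\qquad\Phi=\chi\Psi_1+(1-\chi)\Psi_2.$$

On $[-4,4]^2$ both $\Psi_1$ and $\Psi_2$ equal $\zeta$. So $\Phi$ is smooth and (J1) holds.

Let $r=|\zeta|$. On the support of $\chi$ we have $r/\sqrt5\le|a|\le r$, so $\phi(a)=\phi(r)+O(\gamma)$. There $\Psi_1=e^{-i\phi(r)}\zeta+O(\gamma r)$, and $\Psi_1'$ is within $O(\gamma)$ of the rotation by $-\phi(r)$. The same holds for $\Psi_2$ on the support of $1-\chi$. Since $|\nabla\chi|=O(1/r)$, the Jacobian $\Phi'$ is within $O(\gamma)$ of this rotation.

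If $|b|\le1$ and $|a|>4$, then $\Phi=\Psi_1$ nearby. Here $\partial_b\Phi=i\nu$, while $\partial_a\Phi=\Gamma'+ib\nu'$ is a real multiple of $\nu$. The other strip is treated in the same way, which proves (J2).

For $r\ge3T$ we have $\Phi=(b,-a)$. For $r\le3T$ we have $|\Phi|\le6T$. This gives (J3) with $w_3=7T$, and also (J4). □

**Lemma 5.3** *For every $w\ge1$ there is a junction of type $(w,1,w+10)$.*

*Proof.* By a *turn of radius $R$* we mean a smooth unit-speed curve $\Gamma$ that is straight, turns clockwise through a right angle with curvature $k\le1/R$, and is then straight again. By slightly smoothing a quarter circle, we make the curved part extend at most $R+1$ in each of the two directions.

The map $(t,s)\mapsto\Gamma(t)+is\Gamma'(t)$, $|s|<R$, has $t$-derivative $(1+sk)\Gamma'$, so it is a local diffeomorphism. It is injective: for $t<t'$, the image of $(t',s')$ minus the image of $(t,s)$ has positive inner product with $\Gamma'(t)$.

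Write $\Phi=h+iz$. We first define an odd map on

$$X=\{|b|\le2\}\cup\{|a|\le w+1\}\cup\{|b|\ge w+9\}\cup\{|a|\ge R_0\},$$

where $R_0$ is large.

(i) For $|b|\le2$ and $a\ge0$, put $\Phi=\Gamma_1(a)+ib\Gamma_1'(a)$. Here $\Gamma_1(a)=a$ for $a\le w+2$, after which $\Gamma_1$ makes a turn of radius $3$. For large $a$ we get $\Phi=(b+h_1,z_1-a)$ with constants $z_1$ and $h_1\in[w+2,w+6]$.

(ii) For $|a|\le w+1$ and $b\ge0$, put $\Phi=\Gamma_2(t)-ia\Gamma_2'(t)$ with $t=t(b)$. Here $\Gamma_2(t)=it$ for $t\le3$, after which $\Gamma_2$ makes a turn of radius $w+2$. The curved part ends at $h\le w+3$. We can therefore choose a smooth $t(b)$ with $t'>0$ such that $t(b)=b$ for $b\le3$ and $\Phi=(b,z_2-a)$ for $b\ge w+4$, where $z_2$ is a constant.

(iii) For $b\ge w+9$, put $\Phi=(b,z_2-a)$. For $a\ge R_0$, put $\Phi=(g_1(b),g_2(b)-a)$. The functions $g_1,g_2$ are smooth, $g_1'>0$, and $(g_1,g_2)$ equals $(b+h_1,z_1)$ near $[-2,2]$ and $(b,\pm z_2)$ near $\pm[w+9,\infty)$.

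These formulas agree on overlaps and define a local diffeomorphism near $X$. They give (J1) and (J2).

We check that $\Phi$ is injective on $X$. It fixes the intersection of the two strips. The four remaining arms of the strips are mapped injectively into

$$\{h>w+1,\ z\le2\},\qquad\{z>2,\ h\ge-w-1\}$$

and the negatives of these sets. These four sets and the central rectangle are pairwise disjoint. The half-planes $|b|\ge w+9$ are mapped bijectively onto $|h|\ge w+9$, and the rest of $X$ is mapped into $|h|<w+9$. For large $R_0$, the images of the bands $|a|\ge R_0$, $|b|<w+9$ meet the images of the strips only where the formulas coincide.

The complement of $X$ consists of four rectangles. The boundary of each is mapped to a Jordan curve in $|h|\le w+9$. Every other point of $X$ can be joined to infinity within $X$ while avoiding that boundary, so its image lies outside the curve.

We now use the smooth Schoenflies theorem, together with uniqueness of collars [5]. In this form it says that an embedding of a neighborhood of a smooth Jordan curve, taking the inner side to the inner side, extends to a diffeomorphism of the enclosed discs after the neighborhood is shrunk. Apply it to a curve just inside each rectangle. This extends $\Phi$ to a local diffeomorphism of the plane.

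The new values satisfy $|h|\le w+9$, so (J3) follows from (iii). Outside a compact set $\Phi$ is given by (iii) and oddness, which proves (J4). □

**Definition 5.4** *Let $0<\sigma_-\le1\le\sigma_+$. A $C^\infty$ map $W:\mathbb R^d\to\mathbb R^d$ is a chain of length $d$, width $w\ge1$ and bounds $\sigma_\pm$ if:*

- (C1) *$W(t)=t$ on $(-1,1)^d$; moreover, for each $k=1,\dots,d$, on the set where $|t_l|<1$ for all $l\ge k$, the vector $W(t)-t$ depends only on $t_1,\dots,t_k$ and its components after the $k$-th vanish;*
- (C2) *wherever $|W_1|\ge w$, we have $W_1=t_d$, $\nabla W_1=e_d$ and $\partial W_l/\partial t_d=0$ for $l\ge2$;*
- (C3) *the singular values of $W'$ lie in $[\sigma_-,\sigma_+]$.*

The identity of $\mathbb R$ is a chain of length $1$ and width $1$. By (C2),

$$|t_d|<1\quad\text{implies}\quad|W_1(t)|<w. \tag{5.1}$$

The next lemma shows that joining chains does not multiply their condition numbers.

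**Lemma 5.5** *Let $W^1,W^2$ be chains of lengths $d_1,d_2$, widths $w_1,w_2$ and bounds $\sigma_\pm$. Let $\Phi$ be a junction of type $(w_1,w_2,w_3)$ whose Jacobian has singular values in $[\sigma_-,\sigma_+]$. Define $W$ by applying $W^1\oplus W^2$ and then applying $\Phi$ to the components $1$ and $d_1+1$. Then $W$ is a chain of length $d=d_1+d_2$, width $w_3$ and bounds $\sigma_\pm$.*

*Proof.* Let $a=W^1_1$ and $b=W^2_1$ be the inputs of $\Phi$.

We prove (C1). If $k\le d_1$, then $|a|<w_1$ by (5.1), $W^2$ is the identity, and $|b|<1$. By (J1), $W=W^1\oplus\mathrm{id}$ on the set in question, and the property is inherited. If $k>d_1$, it follows from (C1) for $W^2$, because $\Phi$ changes only components of index at most $d_1+1\le k$.

We prove (C2). If $|W_1|\ge w_3$, then (J3) gives $W_1=b$, so $|b|\ge w_2$. Now apply (C2) to $W^2$, and note that component $d_1+1$ of $W$ has gradient $-\nabla a$.

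We prove (C3). For a direction $\xi=(\xi^1,\xi^2)$, let $\dot a,\dot b$ be the derivatives of $a,b$ along $\xi$. Then

$$\|W'\xi\|^2=\|(W^1)'\xi^1\|^2+\|(W^2)'\xi^2\|^2+\bigl[\|\Phi'(\dot a,\dot b)\|^2-\dot a^2-\dot b^2\bigr].$$

If $|a|\le w_1$, the bracket does not involve $\dot a$, by (J2). In this case set $\tilde\xi^1=\xi^1$ and $\eta_1=0$.

If $|a|>w_1$, let $\tilde\xi^1$ be $\xi^1$ with its last entry replaced by zero, and let $\eta_1$ be that entry. By (C2),

$$\dot a=\eta_1,\qquad\|(W^1)'\xi^1\|^2=\|(W^1)'\tilde\xi^1\|^2+\eta_1^2.$$

Define $\tilde\xi^2$ and $\eta_2$ in the same way. In all four cases,

$$\|W'\xi\|^2=\|(W^1)'\tilde\xi^1\|^2+\|(W^2)'\tilde\xi^2\|^2+\|\Phi'(\eta_1,\eta_2)\|^2.$$

Since $\|\xi\|^2=\|\tilde\xi^1\|^2+\|\tilde\xi^2\|^2+\eta_1^2+\eta_2^2$, this gives (C3). □

**Theorem 5.6** *Let $J\ge2$ be an integer. Assume that:*

1) *there are junctions of types $(w_i,1,w_{i+1})$, $i=1,\dots,J-1$, with $w_1=1$ and $w_J=D>1$;*
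2) *their Jacobians have singular values in $[\sigma_-,\sigma_+]$, where $\sigma_+/\sigma_-<\kappa$.*

*Then there is $c>0$ such that, for all sufficiently large $\Lambda$,*

$$N(\kappa,\Lambda)\ge c\Lambda^{\ln J/\ln D}. \tag{5.6}$$

*More precisely, in every sufficiently large dimension (depending on $\Lambda$ and the junctions), a method with fewer iterations fails to halve the residual, with probability at least $0.99$, on some $C^\infty$ map of the class. This holds even with $e^{\sqrt n}$ points per iteration.*

*Proof.* *Step 1: a long chain.* Take $J$ copies of a chain of width $D^j$. Join them successively by Lemma 5.5, using the given junctions scaled by $D^j$. The result is $J$ times longer and has width $D^{j+1}$. Starting from the identity of $\mathbb R$, after $K$ generations we obtain a chain $W$ with

$$d=J^K,\qquad w=D^K,$$

and bounds $\sigma_\pm$.

Write $W=V_P\circ\dots\circ V_1$, where each $V_p$ applies copies of one scaled junction to disjoint pairs of coordinates. Every partial composition $X_p=V_p\circ\dots\circ V_1$, with $X_0=\mathrm{id}$, is a direct sum of chains and so satisfies (C3). The chain rule gives

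$$W''[\xi,\xi']=\sum_pW'(X_p')^{-1}V_p''[X_{p-1}'\xi,X_{p-1}'\xi'].$$

Generation $j$ contributes $J-1$ maps with $\|V_p''\|=O(D^{-j})$. Hence $\|W''\|\le H$, with $H$ independent of $K$.

By (J4) and the chain rule, we also have

$$B:=\sup_t\|W(t)-W'(t)t\|<\infty.$$

*Step 2: the residual.* Let $U=(u_1,\dots,u_d)$ be an $n\times d$ matrix with orthonormal columns, and let $R=4w$. For small $\eta>0$ put

$$s(x)=\sqrt{1+\eta^2\|x\|^2},\qquad t=U^Tx/s(x),$$

$$F(x)=x+s(x)\,U\bigl(W(t)-t\bigr)-Ru_1.$$

Then $F(0)=-Ru_1$, and

$$F'(x)=I-UU^T+UW'(t)U^T+U\bigl(W(t)-W'(t)t\bigr)\nabla s^T.$$

Since $\|\nabla s\|\le\eta$, the singular values of $F'$ lie in $[\sigma_--B\eta,\ \sigma_++B\eta]$.

The derivative of $t$ along $\xi$ is $\dot t=(U^T\xi-t\langle\nabla s,\xi\rangle)/s$. As $\|t\|\le1/\eta$, its norm is at most $2\|\xi\|/s$. Differentiating again,

$$F''[\xi,\xi']=s\,UW''[\dot t,\dot t']+U\bigl(W(t)-W'(t)t\bigr)s''[\xi,\xi'].$$

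Therefore $\|F''\|\le4H+B\eta^2$.

Choose $\eta$ so small that

$$B\eta\le\frac{\sigma_-}2,\qquad B\eta^2\le1,\qquad\eta\le\frac{\sigma_-}{4R},\qquad\frac{\sigma_++B\eta}{\sigma_--B\eta}\le\kappa.$$

Then $F/(\sigma_--B\eta)$ satisfies (1.3). The product of the Lipschitz constant of its Jacobian and its residual at $x_0=0$ is at most $C_1D^K$, with $C_1$ independent of $K$.

Given $\Lambda$, take the largest $K$ with $C_1D^K\le\Lambda$. Then $d\ge c\Lambda^{\ln J/\ln D}$. Enlarge $L$ so that the product equals $\Lambda$. The target of Definition 2.2 is then below half the initial residual. The constant factor plays no further role, and we work with $F$.

*Step 3: one new direction per iteration.* Consider the open sets

$$\Omega_k=\{x:\ |\langle x,u_l\rangle|<s(x)\ \text{for all }l\ge k\}.$$

By (C1), on $\Omega_k$ the map $F$ coincides with

$$F^{(k)}(x)=x-Ru_1+s(x)\sum_{l\le k}\bigl(W_l(t_1,\dots,t_k,0,\dots,0)-t_l\bigr)u_l.$$

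This map depends only on $u_1,\dots,u_k$.

Choose $U$ uniformly at random. Run a method for $d-1$ iterations, answering iteration $k$ with $F^{(k)}$, and regard its output as a point of iteration $d$. Every point $x$ of iteration $k$ is determined by the seed and $u_1,\dots,u_{k-1}$. Given these, each $u_l$ with $l\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-d$.

Since $s(x)>\eta\|x\|$, the bound for spherical caps [2] gives

$$\Pr(x\notin\Omega_k)\le2d\,e^{-(n-d)\eta^2/2}.$$

There are at most $de^{\sqrt n}$ points. For large $n$, with probability at least $0.99$, every point of every iteration $k$ lies in $\Omega_k$. On this event the run is also a run on $F$, and its output $x$ lies in $\Omega_d$.

By (5.1), this output satisfies $|W_1(t)|<w$. If $s(x)\le2$, then

$$\|F(x)\|\ge|\langle F(x),u_1\rangle|=|s(x)W_1(t)-R|>R/2.$$

If $s(x)>2$, then $\|x\|>1/\eta$, and $\|F(x)\|\ge\frac{\sigma_-}2\|x\|-R\ge R$. In neither case is the residual halved. Averaging over $U$ gives a fixed matrix for which this happens with probability at least $0.99$. □

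## 6. Corollaries

**Corollary 6.1** *For square systems satisfying (1.3) and (1.4), in the model of Definition 2.2, relations (1.5)–(1.7) hold.*

*Proof.* The upper bounds follow from Theorems 3.1 and 4.1 with $\lambda\le16\Lambda$.

For $\kappa\le1.01$, use Lemma 5.2 with $\gamma=c_1(\kappa-1)$ and a small absolute constant $c_1$. Theorem 5.6 with $J=2$ gives

$$\underline\theta(\kappa)\ge\frac{\ln2}{1/\gamma+\ln28}\ge c(\kappa-1).$$

Since $N$ is nondecreasing in $\kappa$, it follows that $\underline\theta(\kappa)>0$ for all $\kappa>1$.

For any $J\ge2$, Lemma 5.3 provides junctions with $w_i=10i-9$. By (J4), they satisfy assumption 2) of Theorem 5.6 for all sufficiently large $\kappa$. For such $\kappa$,

$$\underline\theta(\kappa)\ge\frac{\ln J}{\ln(10J-9)}.$$

The right side tends to $1$ as $J\to\infty$. □

**Corollary 6.2** *Consider square systems satisfying (1.4) and $\|F'(x)^{-1}\|\le1$, with no prescribed upper bound on $\|F'(x)\|$. For no $\theta<1$ can a method of Definition 2.2 guarantee $O(\Lambda^\theta)$ iterations in all dimensions.*

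This follows from (1.7). So the exponent of the damped Newton method is optimal on this class among all randomized methods.

**Corollary 6.3** *Fix $0<p\le1$. Replace (1.4) by the Hölder condition $\|F'(x)-F'(y)\|\le L_p\|x-y\|^p$. In Definition 2.2, put $\Lambda=L_p^{1/p}\|F(x_0)\|$ and use the target $\frac12(16L_p)^{-1/p}$. Then (1.5)–(1.7) remain true.*

*Proof.* Theorems 3.1 and 4.1 apply with $\rho=(16L_p)^{-1/p}$. The maps of Theorem 5.6 satisfy

$$\|F'(x)-F'(y)\|\le\min\{2\kappa,L\|x-y\|\}\le(2\kappa)^{1-p}L^p\|x-y\|^p.$$

So passing to the Hölder condition changes $\Lambda$ only by a factor depending on $\kappa$ and $p$. □

## 7. Conclusion

For square systems whose Jacobian is Lipschitz or Hölder continuous and has singular values in $[1,\kappa]$, the dimension-free cost of reaching the convergence ball lies between two fractional powers of $\Lambda$. Secant extrapolation and recursive correction improve on the linear guarantee of the damped Newton method for every fixed $\kappa$. Near $\kappa=1$, the exponent of method (4.2) is optimal up to a constant factor.

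We have not determined the exact exponent for any $\kappa>1$, or proved that $\underline\theta=\overline\theta$. The proof of (1.7) gives no rate, and the saving in Theorem 3.1 is small when $\kappa$ is large. The results concern iteration counts in exact arithmetic and do not cover the case $m>n$.
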